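# Sharp convergence exponents of elitist stochastic search for almost every Hölder function

Claude

*Autonomous unpublished manuscript*

We study elitist search for the global minimum of an $\alpha$-Hölder function on $[0,1]^d$, with a population of $m$ points, local selection, and isotropic mutations whose radii are fixed in advance. For almost every function, in the sense of prevalence, $t$ evaluations give the error $\exp(-t^\gamma)$ with probability tending to one, for any $\gamma<\gamma_m$. Here $\gamma_m=m\alpha/(m\alpha+d)$ if $\alpha<1$, and $\gamma_m=2m/(2m+(m+2)d)$ for Lipschitz functions. No search of this class achieves a larger exponent for almost every function. For $m=1$ one autonomous search achieves these rates almost surely; for $m\ge2$ our search uses $\alpha$ and the budget $t$.

*Keywords:* Global optimization; Evolutionary algorithm; Rate of convergence; Prevalence

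This paper determines how fast elitist stochastic search can find the global minimum of a typical non-differentiable function, and how the speed depends on the size of the population. Ombach [12] gave a general criterion for convergence of methods of the form $X_t=T(X_{t-1},\mathbf Y_{t-1})$, later extended in [13]. The criterion gives no rate and does not distinguish between population sizes. Slow convergence of such methods is studied in [16], and in the worst case over a Hölder ball no algorithm beats the error $t^{-\alpha/d}$ [11].

Faster rates are known under assumptions on the shape of the function near its minimum. See [17] for Markov monotone search, and [1,10] for tree search with growing memory. The scale-free mutation of [15] is analysed in [5] for unimodal functions, where it is noted that no analysis for general functions was available. For Brownian paths, [3] obtains polynomial rates with finite memory, and [6] needs $O(\log^2(1/\varepsilon))$ evaluations with growing memory. Well-posedness of typical problems is surveyed in [8], and smoothed bounds for gradient and Newton-type methods appear in [4].

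We assume nothing about the shape of the function. Our main results are Theorems 1–3. The upper bounds rest on Theorem 4, which says how close in depth $m+1$ separate wells of a typical function can be. The lower bound is proved in Sections 5–6.

**1.** Let $A=[0,1]^d$ with the Euclidean distance, and let $0<\alpha\le1$. Let $C^\alpha$ be the Banach space of functions on $A$ with norm $\|f\|_\infty+[f]_\alpha$, where $[f]_\alpha$ is the Hölder constant. Thus $C^\alpha$ with $\alpha=1$ is the space of Lipschitz functions.

Following [7], a property holds for *almost every* $f\in C^\alpha$ if there are a Borel set $\mathcal P$ of functions having it and a compactly supported Borel probability measure $\mu$ on $C^\alpha$ such that
$$\mu\{g: f+g\in\mathcal P\}=1\quad\text{for every } f\in C^\alpha .$$
Put $b=0$ if $\alpha<1$ and $b=1/2$ if $\alpha=1$, and define
$$\frac1{\gamma_m}=1+\frac d\alpha\Big(b+\frac1m\Big).\tag{1}$$

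Consider first a search without memory. Let $\mathbf Y_t$ be independent copies of the following vector. Draw an integer $h\ge0$ with probability $p_h$ proportional to $1/((h+2)\log^2(h+2))$, and then a uniform point of the ball of radius $3\sqrt d\,2^{-h}$ about $0$. Let
$$X_t=T(X_{t-1},\mathbf Y_{t-1}),\qquad T(x,\mathbf y)=\begin{cases}x+\mathbf y,&\text{if } x+\mathbf y\in A\text{ and } f(x+\mathbf y)<f(x),\\ x,&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1.** *For almost every $f\in C^\alpha$, every $X_0\in A$ and every $\gamma<\gamma_1$, the search* (2) *almost surely satisfies*
$$f(X_t)-\min f\le\exp(-t^\gamma)\quad\text{for all large } t .$$

We now describe the searches with a population.

*The Algorithm.* The number of generations, the number of trial points in each, and a radius for each trial point are fixed in advance. They may be random, but they do not depend on $f$.

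1. Choose $m$ points of $A$, independently of $f$, and evaluate $f$ at them. They are the members of the first population.
2. For each trial point of the generation choose a parent among the members. Draw the trial points independently, each uniformly from the ball of the prescribed radius about its parent. Evaluate those in $A$ and drop the others.
3. Keep $m$ of the members and trial points, subject to (**S1**) and (**S2**) below, and return to step 2.

(**S1**) For every $c$, the number of members with $f\le c$ does not decrease.

(**S2**) If a discarded point is better than some kept point, then a kept point at least as good lies within distance $r$ of it. Here $r$ is the smallest radius of the generation.

Otherwise, parents and survivors may be chosen by any measurable, possibly randomized, rule that uses everything observed so far. We call this an *$m$-point search*. Its *cost* is the number of trial points. Its *error* is the best value in the last population minus $\min f$.

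Every radially non-increasing density is a mixture of uniform densities on balls. So Gaussian and Cauchy mutations are included, with any cooling schedule. Conditions (**S1**) and (**S2**) hold for the rule of [12, Section 5], which keeps the $m$ best points. They also hold when a single trial point competes with its parent or with its nearest member. For $m=1$ they say that the best point is kept.

**Theorem 2.** *Let $m\ge1$ and $\gamma<\gamma_m$. For each $t$ there is an $m$-point search of cost at most $t$, using only comparisons of values, whose error $\mathrm{err}_t(f)$ satisfies*
$$\lim_{t\to\infty}\mathrm{Prob}\big(\mathrm{err}_t(f)>\exp(-t^\gamma)\big)=0\tag{3}$$
*for almost every $f\in C^\alpha$.*

**Theorem 3.** *Let $m\ge1$ and $\gamma>\gamma_m$. For each $t$ let an $m$-point search of cost at most $t$ be given. Then it is false that* (3) *holds for almost every $f\in C^\alpha$.*

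In particular, each additional member strictly increases the best exponent. The exponent also jumps down at $\alpha=1$. For $d=m=1$ it tends to $1/2$ as $\alpha\uparrow1$, but it equals $2/5$ for Lipschitz functions.

Below, $C$ and $c$ denote positive constants that depend only on $d,\alpha,m$, unless stated otherwise.

**2.** Theorems 1 and 2 will follow from a property of the function alone. Let
$$\Gamma_p(f,r)=\inf\Big\{\max_{0\le l\le p}f(x_l)-\min f:\ x_0,\dots,x_p\in A,\ |x_l-x_{l'}|\ge r\text{ for } l\ne l'\Big\},$$
with $\inf\emptyset=\infty$. When finite, this is a $2$-Lipschitz function of $f$ in the uniform norm. Note that $\Gamma_p\ge\Gamma_1$, and that $\Gamma_1(f,r)>0$ for all $r>0$ exactly when $f$ has a unique minimizer.

**Theorem 4.** *Let $m\ge1$. Almost every $f\in C^\alpha$ has a unique minimizer and satisfies*
$$\sum_{h=0}^L\Big(\frac{2^{-\alpha h}}{\Gamma_m(f,2^{-h})}\Big)^m\le L^{1+bm+o(1)}\quad\text{as } L\to\infty .\tag{4}$$

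These functions form a Borel set. We shall perturb $f$ scale by scale and apply the Borel–Cantelli lemma, as is done in [2] for ergodic optimization. The first tool is a continuous relative of the isolation lemma of [9]. Call $x$ a *$\delta$-minimizer* of $F$ if $F(x)\le\min F+\delta$.

**Lemma 1.** *Let $H:A\to\mathbb R$ and $\Psi:A\to[-1,1]^p$ be continuous, $\delta\ge0$ and $0<\lambda\le1$. Let $K(u)$ be the convex hull of the image under $\Psi$ of the $\delta$-minimizers of $H+\langle u,\Psi\rangle$. The set of $u\in\mathbb R^p$ for which $K(u)$ contains a translate of $[-\lambda,\lambda]^p$ has Lebesgue measure at most $(6\delta/\lambda^2)^p$.*

*Proof.* Let $x,x'$ be $\delta$-minimizers for $u,u'$. Adding the two defining inequalities gives $\langle u-u',\Psi(x)-\Psi(x')\rangle\le2\delta$. Hence $\langle u-u',y-y'\rangle\le2\delta$ for all $y\in K(u)$ and $y'\in K(u')$.

For $u$ in our set, $K(u)$ contains $q+[-\lambda/2,\lambda/2]^p$ for one of at most $(3/\lambda)^p$ points $q\in\lambda\mathbb Z^p\cap[-1,1]^p$. If $u$ and $u'$ have the same $q$, we take opposite corners of this cube for $y,y'$ and get $\lambda\|u-u'\|_1\le2\delta$. So each $q$ accounts for measure at most $(2\delta/\lambda)^p$. □

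Let $k$ be large, $n=2^k$ and $J=\lceil3/\alpha\rceil$. For $n/2<j\le2n$ let $\Lambda_j$ be the set of frequencies
$$\omega=2^{j_1}e_{i_1}+\dots+2^{j_p}e_{i_p},\qquad1\le p\le m,\quad j-Jk\le j_l\le j,\quad\max_l j_l=j,$$
where $e_1,\dots,e_d$ is the standard basis. Then $|\omega|\le m2^j$ and $\#\Lambda_j\le N:=k^{m+1}$. Take independent variables $\zeta_{j,\omega}$, uniform in the complex unit disc, and put
$$S(x)=a\sum_{n/2<j\le2n}2^{-\alpha j}\sum_{\omega\in\Lambda_j}\operatorname{Re}\big(\zeta_{j,\omega}e^{\mathrm i\langle\omega,x\rangle}\big),\qquad a=n^{-b}N^{-1}k^{-4}.\tag{5}$$
For $n<h\le2n$ define $G_{p,h}(F)$ in the same way as $\Gamma_p(F,2^{-h})$, but using only tuples whose mutual distances all lie in $[2^{-h},n^J2^{-h}]$.

**Lemma 2.** *Let $H$ be continuous on $A$ and $p\in\{1,m\}$. With probability at least $1-Ck^{-2}$,*
$$\sum_{n<h\le2n}\Big(\frac{2^{-\alpha h}}{G_{p,h}(H+S)}\Big)^p\le k^Cn^{1+bp}.\tag{6}$$

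*Proof.* Suppose that $G_{p,h}(H+S)<\delta$, and let $x_0,\dots,x_p$ be an admissible tuple of $\delta$-minimizers. For $l\ne l'$ choose $j\in[h-Jk,h]$ with $1\le2^j|x_l-x_{l'}|\le2$, and a coordinate $i$ in which the two points differ most. The function $\psi_{ll'}(x)=\exp(\mathrm i2^j\langle e_i,x\rangle)$ satisfies $|\psi_{ll'}(x_l)-\psi_{ll'}(x_{l'})|\ge c$. Put
$$P_l(x)=\operatorname{Re}\prod_{l'\ne l}\frac{\psi_{ll'}(x)-\psi_{ll'}(x_{l'})}{\psi_{ll'}(x_l)-\psi_{ll'}(x_{l'})},\qquad l=1,\dots,p .$$
The matrix $(P_l(x_{l'})-P_l(x_0))_{l,l'=1}^p$ is the identity. Each $P_l$ is a constant plus a combination, with bounded coefficients, of boundedly many of the modes
$$\cos\langle\omega,x\rangle,\quad\sin\langle\omega,x\rangle,\qquad\omega\in\Lambda_j,\quad h-Jk\le j\le h .$$
By multilinearity of the determinant, some $p$ of these modes form a map $\Psi$ with $|\det(\Psi(x_l)-\Psi(x_0))_{l=1}^p|\ge c$. The simplex with vertices $\Psi(x_l)$ lies in $[-1,1]^p$, so it contains a translate of $[-\lambda,\lambda]^p$ with $\lambda\ge c$.

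There are at most $k^C$ choices of $\Psi$. The coefficients of its modes in (5) are real or imaginary parts of the $\zeta$'s, multiplied by numbers of modulus at least $a2^{-\alpha h}$. The $\zeta$'s involved have a bounded joint density on a bounded set. Lemma 1 and Fubini's theorem therefore give
$$\mathrm{Prob}(G_{p,h}(H+S)<\delta)\le k^C(n^b2^{\alpha h}\delta)^p .$$
So each term of (6) exceeds $y$ with probability at most $M/y$, where $M=k^Cn^{bp}$. With probability at least $1-k^{-2}$ no term exceeds $Mnk^2$. Truncated at this value, each term has mean at most $CMk$. By Markov's inequality the truncated sum is at most $Mnk^3$ with probability at least $1-Ck^{-2}$. □

**3.** For $\alpha=1$ the function $S$ has too large a Lipschitz constant to be used directly. The next lemma shows that its slope is small at the minimizer, although the minimizer depends on $S$.

**Lemma 3.** *Let $\alpha=1$, let $H$ be continuous on $A$, and let $x^*$ be the lexicographically first minimizer of $H+S$. With probability at least $1-Ck^{-2}$,*
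$$S(y)\le S(x^*)+C_0k^{-2}|y-x^*|\quad\text{for all } y\in\mathbb R^d,\tag{7}$$
*where $C_0$ depends only on $d$ and $m$.*

*Proof.* For an index $\iota=(j,\omega)$ let $D_\iota=-\operatorname{Im}(\zeta_\iota e^{\mathrm i\langle\omega,x^*\rangle})$. The gradient of the corresponding term of (5) at $x^*$ is $a2^{-j}\omega D_\iota$. We claim that for $\iota'=(j',\omega')$ with $j'\ge j$,
$$|\mathbb E D_\iota D_{\iota'}|\le C2^{(j-j')/2}.\tag{8}$$
Since $|D_\iota|\le1$, we may assume $j'>j$. Fix all variables except the argument $\vartheta$ of $\zeta_{\iota'}$. Then $\min(H+S)$ is a periodic Lipschitz function of $\vartheta$. Wherever it is differentiable, its derivative is $a2^{-j'}D_{\iota'}$. Hence $D_{\iota'}$ has mean zero with respect to $\vartheta$.

Let $\tilde x$ be the first minimizer after the term $\iota'$ is deleted, and define $\tilde D_\iota$ with $\tilde x$ in place of $x^*$. It does not depend on $\vartheta$, so $\mathbb E\tilde D_\iota D_{\iota'}=0$. Both $x^*$ and $\tilde x$ are $\delta$-minimizers of $H+S$ for $\delta=2a2^{-j'}$. If $|D_\iota-\tilde D_\iota|\ge4\lambda$, then $\cos\langle\omega,\cdot\rangle$ or $\sin\langle\omega,\cdot\rangle$ differs by at least $2\lambda$ at these two points. By Lemma 1 with $p=1$, this has probability at most $C2^{j-j'}\lambda^{-2}$. Integration in $\lambda$ gives $\mathbb E|D_\iota-\tilde D_\iota|\le C2^{(j-j')/2}$, and (8) follows.

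For an interval $I$ of integers let $Z_I=\sum_{j\in I}\sum_{\omega\in\Lambda_j}2^{-j}\omega D_{j,\omega}$. By (8), $\mathbb E|Z_I|^2\le CN^2\#I$. Each initial segment of $(n/2,2n]$ is a disjoint union of at most $k+2$ dyadic intervals. The Cauchy–Schwarz inequality then gives
$$\mathbb E\max_I|Z_I|^2\le CN^2nk^2,$$
the maximum being over initial segments. So, with probability at least $1-Ck^{-2}$, we have $a|Z_I|\le aN\sqrt n\,k^2=k^{-2}$ for all of them.

Let $r=|y-x^*|$. By Taylor's formula, the terms of (5) with $2^jr\le1$ contribute at most $k^{-2}r+CaNr$ to $S(y)-S(x^*)$. The other terms contribute at most $4aNr$. This proves (7). □

*Proof of Theorem 4.* We turn $S$ into a function $W_k$ such that:

- $W_k$ depends continuously, in the norm of $C^\alpha$, on the $\zeta$'s, and its norm is at most $Ck^{-2}$;
- Lemma 2 remains true with $W_k$ in place of $S$.

If $\alpha<1$, take $W_k=S$. Indeed,
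$$|S(x)-S(y)|\le aN\sum_j2^{-\alpha j}\min(2,m2^j|x-y|)\le Ck^{-4}|x-y|^\alpha .$$

If $\alpha=1$, put
$$\hat S(x)=\sup_{y\in\mathbb R^d}\big(S(y)-C_0k^{-2}|x-y|\big).$$
This function is $C_0k^{-2}$-Lipschitz, and $S\le\hat S\le\|S\|_\infty$. Under (7) we have $\hat S(x^*)=S(x^*)$. Then $H+\hat S$ has the same minimum as $H+S$, so $G_{p,h}(H+\hat S)\ge G_{p,h}(H+S)$.

Let $W_k$ be the convolution of $\hat S$ with a smooth probability density supported in the ball of radius $2^{-4n}$. Since $\hat S$ depends continuously on the $\zeta$'s in the uniform norm, $W_k$ has the first property. Also $|W_k-\hat S|\le2^{-4n}$, whereas (6) implies $G_{p,h}(H+S)\ge2^{-2n}n^{-C}$. Hence, under (6) and (7), $G_{p,h}(H+W_k)\ge\frac12G_{p,h}(H+S)$. This gives the second property.

Take the $W_k$ independent, and let
$$W(x)=\langle\xi,x\rangle+\sum_{k\ge k_0}W_k(x),$$
where $k_0$ is large and $\xi$ is independent and uniform in $[-1,1]^d$. The series converges in $C^\alpha$, uniformly in all the variables. So $W$ is a continuous function on a compact product space, and its law $\mu$ has compact support.

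Fix $f\in C^\alpha$ and put $F=f+W$. Apply Lemma 1 with $\delta=0$ to each coordinate function. It shows that $F$ almost surely has a unique minimizer. Next apply Lemma 2 conditionally on $H=F-W_k$. By the Borel–Cantelli lemma, almost surely (6) holds for $F$, for $p\in\{1,m\}$ and for all large $k$. Say it holds for all blocks above the level $h_1$.

It remains to pass from $G$ to $\Gamma$. Sorting pairs of points by their distance, we get for $h>h_1$
$$\frac{2^{-\alpha h}}{\Gamma_1(F,2^{-h})}\le\frac{2^{-\alpha h}}{\Gamma_1(F,2^{-h_1})}+\sum_{h_1<j\le h}2^{-\alpha(h-j)}\frac{2^{-\alpha j}}{G_{1,j}(F)} .$$
Summing over $h$ proves (4) with $1$ in place of $m$. In particular, $\Gamma_1(F,2^{-j})\ge j^{-2}2^{-\alpha j}$ for large $j$.

Now let $n<h\le2n$ with $n$ large. A $2^{-h}$-separated tuple that is not admissible for $G_{m,h}$ contains two points at distance more than $2^{-(h-Jk)}$. At one of them $F$ exceeds its minimum by at least $(2n)^{-2}n^{\alpha J}2^{-\alpha h}\ge2^{-\alpha h}$. Hence $\Gamma_m(F,2^{-h})\ge\min(G_{m,h}(F),2^{-\alpha h})$, and (4) follows. □

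**4.** *Proof of Theorem 1.* Let $f$ satisfy Theorem 4 with $m=1$, and let $x^*$ be its minimizer. In this section constants may depend on $f$. Write $\Gamma_h=\Gamma_1(f,2^{-h})$ and $Z_h=2^{-\alpha h}/\Gamma_h$. Define the shells
$$A_0=\{x\in A:|x-x^*|>1\},\qquad A_h=\{x\in A:2^{-h}<|x-x^*|\le2^{1-h}\}\quad(h\ge1).$$
On $A_h$ we have $f\ge\min f+\Gamma_h$. On the ball about $x^*$ of radius $c2^{-h}(1+Z_h)^{-1/\alpha}$, with $c\le1/2$ small, we have $f<\min f+\Gamma_h$. At least the fraction $2^{-d}$ of this ball lies in $A$. So from any point of $A_h$ the search moves into it with probability at least
$$q_h=c\,p_h(1+Z_h)^{-d/\alpha}.$$

As in [12], let $U$ be the dual of the Foias operator, $UV(x)=\mathbb E V(T(x,\mathbf Y_0))$. The indicator $V_h$ of the set $\{f\ge\min f+\Gamma_h\}$ is a Lyapunov function:
$$UV_h\le V_h-q_h\mathbf 1_{A_h}.$$
Therefore the expected total time spent in $A_h$ is at most $1/q_h$.

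Let $\sigma_L$ be the first time at which $|X_t-x^*|\le2^{-L}$. Since $d/\alpha\ge1$, inequality (4) gives
$$\mathbb E\sigma_L\le\sum_{h\le L}\frac1{q_h}\le L^{1+o(1)}\Big(\sum_{h\le L}(1+Z_h)\Big)^{d/\alpha}\le L^{1/\gamma_1+o(1)} .$$
Markov's inequality and the Borel–Cantelli lemma along $L=2^k$ show that $\sigma_L\le L^{1/\gamma_1+o(1)}$ almost surely. For $t\ge\sigma_L$ we have $f(X_t)-\min f\le[f]_\alpha2^{-\alpha L}$, which proves the theorem. □

*Proof of Theorem 2.* Fix a small $\kappa>0$ and an integer $h_1$ with $2^{1-h_1}\le1/m$. Start from $m$ points of $A$ at mutual distances at least $1/m$. Use generations $h=h_1,\dots,n$. In generation $h$ each member is the parent of
$$M=\big\lceil n^{(b+1/m+2\kappa)d/\alpha}\big\rceil$$
trial points, all with radius $4\sqrt d\,2^{h_1-h}$.

Selection is by clearing [14]. Go through the members and trial points in order of increasing value. Keep a point unless its distance from a point already kept is less than $2^{-h}$. Stop when $m$ points are kept.

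The old members are $2^{1-h}$-separated, so each kept point is at distance less than $2^{-h}$ from at most one of them. It follows that $m$ points are kept and that (**S1**) holds. Condition (**S2**) is immediate. The cost is at most $mnM$.

Let $f$ satisfy Theorem 4 and let $n$ be large. By (4),
$$\Gamma_m(f,2^{-h})\ge n^{-b-1/m-\kappa/2}\,2^{-\alpha h}\quad\text{for all } h\le n .$$
We show by induction that, with high probability, after generation $h$ some member lies within $2^{1-h}$ of $x^*$.

Let $B$ be the ball about $x^*$ of radius $n^{-(b+1/m+\kappa)/\alpha}2^{-h}$. In the first generation, and later by the induction hypothesis, $B$ is contained in the mutation ball of some member. So some trial point $z$ falls in $B\cap A$, except with probability $\exp(-cn^{\kappa d/\alpha})$. It satisfies $f(z)-\min f<\Gamma_m(f,2^{-h})$.

Suppose that no kept point is at distance less than $2^{-h}$ from $z$. Then all $m$ kept points are at least as good as $z$. Together with $z$ they form a $2^{-h}$-separated tuple, contrary to the definition of $\Gamma_m$. This completes the induction.

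Thus the error is at most $[f]_\alpha2^{\alpha(1-n)}$, except with probability $n\exp(-cn^{\kappa d/\alpha})$. Take the largest $n$ with $mnM\le t$. For small enough $\kappa$ this gives (3). □

**5.** For Theorem 3 we need one random function $W$ such that $W+g$ is hard for every $g$ with $[g]_\alpha\le1$. It will be a tree of wells, in which from time to time $m+1$ sibling wells have almost the same depth. For $\alpha=1$ the tree will also learn the local slope of $g$ and cancel it.

Fix a small $\kappa>0$ and a large power of two $h_0$. From now on constants may depend on $\kappa$. For a level $h>h_0$ let $n$ be the power of two with $n<h\le2n$, and put
$$R_h=(h!)^{-20/\alpha},\qquad\nu=\begin{cases}8,&\alpha<1,\\ n^{\kappa-1/2},&\alpha=1,\end{cases}\qquad\theta=\nu n^{\kappa-1/m},\qquad\ell_h=\theta^{1/\alpha}R_h .$$
Let $\mathcal V=\{-1,-1+2/m,\dots,1\}$. This set has $m+1$ elements, with sum zero. A *word of level $h$* is a sequence $(v_{h_0+1},\dots,v_h)$ in $\mathcal V$, and a *branch* is an infinite such sequence.

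We choose the following data independently.

- The root $z_\emptyset$ is uniform in $[-1,1]$.
- Each level is a *tracking level* with probability $b$, and a *trap level* otherwise.
- At a tracking level, $\tau_h$ is exponential with mean $1$, and $\xi_{h,v}$, $v\in\mathcal V$, are uniform in $[0,1/n]$.
- At a trap level, $\tau_h$ is uniform in $[1,2]$, and $\xi_{h,v}$ are uniform in $[0,\nu]$.
- Each word $u$ of a trap level gets a fair bit $\epsilon_u\in\{0,1\}$. At tracking levels $\epsilon_u=0$.

Each word has a position $z$, a slope $s$, a weight $w$ and a depth $\delta$. For the empty word $s=w=\delta=0$. If $uv$ has level $h$, then
$$z_{uv}=z_u+\tau_hR_hv,\qquad w_{uv}=w_u-\tau_hR_hs_uv+R_h^\alpha\xi_{h,v},\qquad\delta_{uv}=\delta_u+\ell_h^\alpha\epsilon_{uv}.$$
At a trap level $s_{uv}=s_u$. At a tracking level $s_{uv}$ is the point of $[-1,1]$ nearest to $s_u-n^{-1/2}v$. Thus $s\equiv0$ when $\alpha<1$.

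Identify $z\in[-1/2,1/2]$ with the point $o+ze_1$, where $o$ is the centre of $A$. Let $\Omega_0$ be the event that $|z_\emptyset|\le1/4$ and $h^{-2}\le\tau_h\le h$ for all $h$. It has positive probability. Outside $\Omega_0$ put $W=0$.

On $\Omega_0$ the numbers $z,w,\delta$ have limits along every branch $\beta$. The descendants of a word $u$ of level $h$ lie within $3hR_{h+1}$ of $z_u$, and this is much less than $\ell_h$. Distinct words of a trap level $h$ are at least $R_h/m$ apart, and this is much more than $\ell_h$.

For a word $u$ of a trap level $h$ define the *dent*
$$\Delta_u(x)=\ell_h^\alpha\min\big(1,(2-2|x-z_u|/\ell_h)_+\big),$$
and let $\Delta=\sum_u\epsilon_u\Delta_u$. By the separation just noted, $\Delta(z_\beta)=\delta_\beta$.

Moreover $[\Delta]_\alpha\le C_1$ for a constant $C_1$. For $\alpha=1$, the dents are $2$-Lipschitz and are non-constant on disjoint annuli. For $\alpha<1$, level $h$ contributes at most $\min(\ell_h^\alpha,2\ell_h^{\alpha-1}|x-y|)$ to $|\Delta(x)-\Delta(y)|$, and $\ell_{h+1}\le\ell_h/2$. On $\Omega_0$ we define
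$$W(x)=\inf_\beta\big(w_\beta+(C_1+2)|x-z_\beta|^\alpha\big)-\Delta(x).$$
Then $W\in C^\alpha$.

Now fix $g$ with $[g]_\alpha\le1$. Restrict it to $[-1/2,1/2]$ and extend it by reflection to a $2$-periodic function $\bar g$ on $\mathbb R$. Its Hölder constant is still at most $1$. For words, and on $\Omega_0$ also for branches, put
$$\Phi(u)=w_u-\delta_u+\bar g(z_u).$$
On $\Omega_0$ the function $F=W+g$ satisfies
$$\inf_\beta\big(\Phi(\beta)+|x-z_\beta|^\alpha\big)\le F(x)\le\inf_\beta\big(\Phi(\beta)+C_2|x-z_\beta|^\alpha\big),\tag{9}$$
with $C_2=2C_1+3$. Also on $\Omega_0$, if $uv$ has level $h$ and $\beta$ extends $uv$, then
$$|\Phi(uv)-\Phi(u)|\le3hR_h^\alpha,\qquad|\Phi(\beta)-\Phi(uv)|\le h^{-18}R_h^\alpha\le\ell_h^\alpha/8 .\tag{10}$$

In the rest of this section we do not condition on $\Omega_0$. Let $M_h$ be the minimum of $\Phi$ over the words of level $h$. Let $u_h$ be a word of level $h-1$ at which $M_{h-1}$ is attained. Let $I_h$ be the event that all other words of level $h-1$ have $\Phi>M_{h-1}+h^{10}R_h^\alpha$. Then
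$$\mathrm{Prob}(I_h^c)\le Ch^{-9}.\tag{11}$$
Indeed, if $I_h$ fails, then for some $j<h$ and $v\in\mathcal V$ the minimum over words with $v_j=v$ and the minimum over the other words differ by at most $h^{10}R_h^\alpha$. The difference is $R_j^\alpha\xi_{j,v}$ plus a quantity not involving $\xi_{j,v}$. So this has probability at most $2jh^{10}(R_h/R_j)^\alpha$, and we sum over $j$ and $v$.

With $u=u_h$ put
$$y_v(\tau)=R_h^{-\alpha}\big(\bar g(z_u+\tau R_hv)-\bar g(z_u)-\tau R_hs_uv\big),\qquad Q_h(\tau)=\max_vy_v(\tau)-\min_vy_v(\tau).$$
Then
$$\Phi(uv)=\Phi(u)+R_h^\alpha\big(y_v(\tau_h)+\xi_{h,v}\big)-\ell_h^\alpha\epsilon_{uv}.\tag{12}$$
If $\alpha<1$, then $Q_h(\tau)\le4=\nu/2$ for $\tau\le2$. For $\alpha=1$ we have the following substitute.

**Lemma 4.** *If $\alpha=1$, then $\sum_{n<h\le2n}\int_1^2\mathbb E Q_h(\tau)\,d\tau\le C\sqrt n$.*

*Proof.* Let $M_{2n}^{(h)}$ be the value of $M_{2n}$ when $\tau_h$ is replaced by $0$. We first show that
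$$\sum_{n<h\le2n}R_h^{-1}\,\mathbb E\big[\mathbf 1_{\{h\text{ tracking}\}}(M_{2n}^{(h)}-M_{2n})\big]\le3\sqrt n .\tag{13}$$
The left side is continuous in $\bar g$ for the uniform norm. So we may assume that $\bar g$ is smooth, with $|\bar g'|\le1$.

Take a minimizing word of level $2n$. Let $v_h$ be its letters, $s_h$ the slopes of its prefixes, and $D$ the value of $\bar g'$ at its position. Almost surely
$$\frac{\partial M_{2n}}{\partial\tau_h}=R_hv_h(D-s_{h-1}).$$
At a tracking level,
$$(D-s_h)^2\le(D-s_{h-1})^2+2n^{-1/2}v_h(D-s_{h-1})+1/n,$$
while $s_h=s_{h-1}$ at a trap level. Summing, as in the regret bound for online gradient descent [18], we get
$$-\sum_{h\text{ tracking}}v_h(D-s_{h-1})\le3\sqrt n .$$
For an exponential variable $\tau$ of mean $1$ and a Lipschitz function $\varphi$ we have $\mathbb E\varphi'(\tau)=\mathbb E\varphi(\tau)-\varphi(0)$. This gives (13).

Next, with the minimum taken over the words of level $h-1$, put
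$$N_v(\tau)=\min_u\big(w_u-\delta_u+\bar g(z_u+\tau R_hv)-\tau R_hs_uv\big).$$
The levels above $h$ change $M_{2n}$ and $M_{2n}^{(h)}$ by at most $CR_{h+1}$ in mean. At a tracking level the $\xi_{h,v}$ contribute at most $R_h/n$. The type of level $h$ and $\tau_h$ are independent of the earlier levels. So (13) implies
$$\sum_{n<h\le2n}R_h^{-1}\int_0^\infty e^{-\tau}\,\mathbb E\big[M_{h-1}-\min_vN_v(\tau)\big]\,d\tau\le C\sqrt n .\tag{14}$$

The root is uniform over a period of $\bar g$, and $w_u,\delta_u,s_u,z_u-z_\emptyset$ do not depend on it. Shifting the root, we obtain
$$\mathbb E N_v(\tau)=\mathbb E\min_u\big(\Phi(u)-\tau R_hs_uv\big)\le\mathbb E\big[M_{h-1}-\tau R_hs_{u_h}v\big].$$
Since $\sum v=0$, the average of $\mathbb E N_v(\tau)$ over $v$ is at most $\mathbb E M_{h-1}$. Therefore the expectation in (14) is at least
$$\frac1{m+1}\,\mathbb E\big[\max_vN_v(\tau)-\min_vN_v(\tau)\big]\ge0 .$$
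On $I_h$, for $\tau\le2$, every $N_v(\tau)$ is attained at $u_h$. The last bracket then equals $R_hQ_h(\tau)$. Outside $I_h$ we use $Q_h(\tau)\le8$ and (11). □

**Lemma 5.** *For each $n$ let $\mathcal H_n$ be a deterministic set containing all but $o(n)$ of the levels in $(n,2n]$. Call $h\in\mathcal H_n$ a* tie *if it is a trap level, $I_h$ holds, and the numbers $y_v(\tau_h)+\xi_{h,v}$, $v\in\mathcal V$, lie in an interval of length $\theta/4$. The probability that $\mathcal H_n$ contains a tie tends to $1$.*

*Proof.* Call $h\in\mathcal H_n$ *ready* if it is a trap level, $I_h$ holds and $Q_h(\tau_h)\le\nu/2$. With probability tending to $1$ there are at least $n/3$ trap levels in $(n,2n]$. The expected number of them that are not ready is $o(n)$. This follows from (11) and, when $\alpha=1$, from Lemma 4 and Markov's inequality, since $\sqrt n/\nu=n^{1-\kappa}$. So at least $n/4$ levels are ready, with probability tending to $1$.

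Condition on the earlier levels, on the type of $h$ and on $\tau_h$. At a ready level the $m+1$ numbers $y_v(\tau_h)+\xi_{h,v}$ are independent and uniform on intervals of length $\nu$. These intervals have a common part of length at least $\nu/2$, which contains $\lfloor2\nu/\theta\rfloor$ disjoint intervals of length $\theta/4$. So a tie has conditional probability at least
$$q=c(\theta/\nu)^m=cn^{m\kappa-1}.$$
The probability of $n/4$ ready levels and no tie is at most $(1-q)^{n/4}$, which tends to $0$. □

**6.** *Proof of Theorem 3.* Let $\pi_t(f)$ be the probability in (3). It is a Borel function on $C(A)$. Suppose that $\pi_t(f)\to0$ for almost every $f$, and let $\mu$ be the corresponding measure. After rescaling the objective function we may assume that $[g]_\alpha\le1$ on the support of $\mu$; this changes errors only by a constant factor, which is absorbed by decreasing $\gamma$ slightly. By dominated convergence,
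$$\int\mathbb E\,\pi_t(W+g)\,\mu(dg)\to0 .$$
Put
$$t_n=\lfloor n^{1-2\kappa}\theta^{-d/\alpha}\rfloor=n^{1/\gamma_m-O(\kappa)} .$$
Choose $\kappa$ so small that $t_n^\gamma/(n\log n)\to\infty$. By Fatou's lemma it is enough to prove that, for every $g$ with $[g]_\alpha\le1$,
$$\liminf_n\mathbb E\,\pi_{t_n}(W+g)\ge2^{-m-1}\mathrm{Prob}(\Omega_0).\tag{15}$$

Condition on the schedule of the search of cost at most $t_n$. The estimates below are uniform in the schedule. Call a trial point *long* for level $h$ if its radius $r$ is at least $R_h/(4m)$, and *short* otherwise. Let $\mathcal H_n$ consist of the levels $h\in(n,2n]$ for which
$$\sum_{\text{long trial points}}(\ell_h/r)^d\le n^{-\kappa}.\tag{16}$$
Each trial point contributes at most $C\theta^{d/\alpha}$ to the total of these sums over $h$. So at most $Cn^{1-\kappa}$ levels are missing from $\mathcal H_n$. By Lemma 5, with probability $\mathrm{Prob}(\Omega_0)-o(1)$ the event $\Omega_0$ occurs and there is a tie.

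Let $h$ be the first tie in $\mathcal H_n$, and write $u=u_h$ and $\ell=\ell_h$. The bits $\epsilon_{uv}$, $v\in\mathcal V$, play no part in the choice of $h$ and $u$. Fix all the data except these $m+1$ bits. Let $F_\circ$ be the function $W+g$ when all of them are zero. Then $F_v=F_\circ-\Delta_{uv}$ is the function $W+g$ when only $\epsilon_{uv}$ is one. Each of these cases has probability $2^{-m-1}$.

Let $y=\min_v\Phi(uv)$, computed with zero bits. By (10) and (12), every branch through $u$ has
$$y-\ell^\alpha/8\le\Phi(\beta)\le y+3\ell^\alpha/8 .$$
By $I_h$ and (10), every other branch has $\Phi(\beta)\ge y+R_h^\alpha$. Hence (9) gives
$$\min F_\circ-\min F_v\ge\ell^\alpha/2\quad\text{for every } v\in\mathcal V.\tag{17}$$
It also shows that the sublevel set $\mathcal D=\{F_\circ\le y+(2C_2+1)\ell^\alpha\}$ is a union of sets $\mathcal D_v$ with
$$B(z_{uv},\ell)\subset\mathcal D_v\subset B(z_{uv},C\ell),$$
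where $B(z,r)$ is the closed ball. These $m+1$ sets are at mutual distances at least $R_h/m$.

Run the search on $F_\circ$. Whatever its parent, a trial point of radius $r$ falls in $\mathcal D$ with probability at most $C(\ell/r)^d$. By (16), with probability at least $1-Cn^{-\kappa}$ no long trial point falls in $\mathcal D$. Assume this. Say that $\mathcal D_v$ has been *visited* if the search has evaluated a point in it. We claim that after each generation one of the following holds:

(i) all members lie in $\mathcal D$, and at most $m$ sets have been visited;

(ii) every visited set contains a member.

Initially (ii) holds. If (i) holds, it persists: by (**S1**) the members stay in $\mathcal D$, and a short trial point cannot pass from one set to another.

Suppose that (ii) holds before a generation. Every set visited by the end of it lies within $R_h/(4m)$ of an old member, namely a member in the set or the parent of a short trial point. No member is that close to two sets. So at most $m$ sets have been visited. If all new members lie in $\mathcal D$, we get (i). Otherwise there are two cases.

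- No trial point of the generation fell in $\mathcal D$. Then (**S1**) forces all old members in $\mathcal D$ to be kept, and (ii) persists.
- Some trial point fell in $\mathcal D$. It was short, so the smallest radius is less than $R_h/(4m)$. Every visited set contains an old member or a new trial point. If that point is discarded, it is better than a kept point outside $\mathcal D$. By (**S2**), a point of the same set is kept. Again (ii) persists.

This proves the claim. In both (i) and (ii), some $\mathcal D_v$ is never visited. Since $F_v=F_\circ$ outside $\mathcal D_v$, the run on $F_v$ with the same random choices is identical. By (17) its error is at least
$$\ell^\alpha/2\ge\exp(-Cn\log n)>\exp(-t_n^\gamma)$$
for large $n$. Hence the failure probabilities on the functions $F_v$, given the schedule, add up to at least $1-Cn^{-\kappa}$. Averaging over the bits and the remaining data proves (15). □

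**7.** We close with three comments on the scope of the results.

The search (2) does not depend on $\alpha$, and Theorem 1 has a concrete reading. For every $f\in C^\alpha$ and every $\eta>0$, its conclusion holds almost surely for $f+\eta W$, where $W$ is the random function of Section 3. The small radii are essential. By (4), for almost every $f$ the set $\{f\le\min f+\varepsilon\}$ has volume at most $\varepsilon^{d/\alpha-o(1)}$. So independent uniform sampling, which is the algorithm of [12, Section 5] with the identity as local method, still needs $\varepsilon^{-d/\alpha+o(1)}$ evaluations.

Theorem 3 concerns guarantees valid for almost every function. It does not say that almost every function is hard, and for $m=1$ that would be false. All functions near $|x-o|^\alpha$ in $C^\alpha$ have bounded $Z_h$ in the proof of Theorem 1. On this open set the search (2) has every exponent below $1/2$, while $\gamma_1<1/2$.

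Finally, Theorem 3 does not cover radii that adapt to the observed values, or selection rules that violate (**S1**) or (**S2**). For $m\ge2$ we do not know whether $\gamma_m$ can be attained with identically distributed mutations, or by simply keeping the $m$ best points.
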